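# THE OPTIMAL CONVERGENCE EXPONENT OF DISTRIBUTION-FREE CONFIDENCE BOUNDS BUILT FROM N WEIGHTED SAMPLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Gaivoronski's lower bound for a convex stochastic program, based on $s$ independent observations, is the least of the values of $s!$ weighted sample problems. This paper determines how much accuracy is lost when $s!$ is reduced to a fixed number $N$. The weights must not depend on the cost function, and the bound must hold with probability $1-\alpha$ for every distribution and every fixed bounded cost. The best worst-case error in bounding an expectation is then $s^{-\gamma}$, up to a logarithmic factor, where $\gamma=\min\{1/2,\alpha^{1/N}\}$. For $N=1$ and $\alpha\le1/2$ it lies between $s^{-\alpha}/60$ and $4s^{-\alpha}$. The exponent is attained through an inequality for randomly weighted sums, valid for arbitrary independent nonnegative terms with finite means.

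## CONTENTS

1. Introduction
2. Problem formulation
3. The construction of the bounds
4. The limits of accuracy
5. Bounds for the optimal value of convex programs

References

## 1. INTRODUCTION

Consider the stochastic program

$$F^*=\inf_{x\in X}F(x),\qquad F(x)=\int f(x,\omega)\,dH(\omega),\tag{1}$$

where $X\subset R^n$ is convex, $f$ is convex in $x$, and $H$ is known only through independent observations $\omega_1,\dots,\omega_s$. Gaivoronski [5] asked for bounds on $F^*$ that are nonasymptotic, easy to update and free of parametric assumptions. He formed a set of admissible distributions by imposing binomial confidence limits on every event. The resulting bounds for a bounded integrand differ by $O(s^{-1/2})$. His upper bound for (1) is a convex program. His lower bound is not, and he left its computation open.

Much is now known about a single expectation. Anderson [1] obtained valid bounds from a confidence band. Gaffke's bound [4] was proved valid by Vlassis and Thomas [18] and asymptotically efficient by Ming et al. [12]. These lower bounds are not convex in the observed costs either. The ordinary sample problem is convex, but the confidence statements attached to it are asymptotic, as in Mak, Morton and Wood [11], or need known tail constants, as in Guigues, Juditsky and Nemirovski [6].

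We ask how accurate a lower bound can be if it is the minimum of only $N$ weighted sample problems. At error level $\alpha$ the answer is governed by

$$\gamma=\min\{1/2,\ \alpha^{1/N}\}.\tag{2}$$

The results are as follows.

- Among admissible sets generated by $N$ lower measures and valid for each fixed bounded integrand, the best worst-case error is $s^{-\gamma}$, up to a logarithmic factor. The rate $s^{-1/2}$ is possible exactly when $N\ge\log_2(1/\alpha)$.
- For $N=1$ and $\alpha\le1/2$ the best error is $s^{-\alpha}$ up to absolute constants. The same holds for lower probabilities that are monotone of order three and valid for each event. So the second-order convexity in [5, Lemma 2] cannot be raised by one order without losing the rate, when $\alpha<1/2$.
- For nonnegative costs, $N$ convex programs give a valid lower bound for $F^*$ without any tail assumption. If the costs are bounded and Lipschitz and $X$ is compact, its error is $O(s^{-\gamma})$. For $\gamma<1/2$, replacing weighted sums by convex nondecreasing functions does not improve the exponent, as long as no upper limit on the costs is known.

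At the level $\alpha=0.1$ used in the experiments of [5], the exponents for $N=1,2,3,4$ are $0.1$, $0.316\ldots$, $0.464\ldots$ and $0.5$.

The negative results concern the classes just described, whose lower bounds use only the lower end of the range of the costs, as in [5]. A bound that may use a known upper limit can subtract Hoeffding's constant from the sample problem and achieve $s^{-1/2}$.

Section 2 formulates the problem. Section 3 gives the construction, Section 4 shows that its exponent is optimal, and Section 5 returns to (1).

Several ingredients come from earlier work. Taking the minimum of independent replications is used by Nemirovski and Shapiro [13] and by Kuchibhotla, Balakrishnan and Wasserman [8]. In [8] about $\log_2(1/\alpha)$ replications suffice if the estimator is median-unbiased. Exponential random weights occur in Gaffke's statistic, and Ramdas and Manole [14] improve Markov's inequality by a different randomization. The law of our weights was studied by Simon [17]. Lemma 2 uses the approach of Rogers [15] and Kwaśnicki [9] to processes with completely monotone jumps. Denœux [3] constructs belief functions from confidence regions on a fixed finite space. To my knowledge, the exponent (2) and inequality (13) below are new.

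## 2. PROBLEM FORMULATION

**Informal statement.** Describe the admissible distributions by $N$ measures, so that the bounds are valid and as accurate as possible.

We take $\Omega=[0,1]$. The constructions work on any measurable space. We write $u_+=\max\{u,0\}$, and $w(I)=\sum_{i\in I}w_i$ for a vector $w$.

**Precise statement.** Fix $0<\alpha<1$. A *rule of order $N$* assigns to the sample nonnegative measures $Q_1,\dots,Q_N$ on $\Omega$, each of mass at most one. The assignment is measurable and may use independent randomization. The measures need not be concentrated on the sample. A probability measure is admissible if it dominates some $Q_j$. For a bounded Borel function $g$, the infimum of its integral over admissible measures is

$$\underline g=\min_{j\le N}\Big[\int g\,dQ_j+(1-Q_j(\Omega))\inf g\Big].\tag{3}$$

The rule is *valid* if, for every $H$ and every such $g$,

$$P\Big\{\underline g>\int g\,dH\Big\}\le\alpha.\tag{4}$$

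Its *error* is

$$R=\sup_{H,\ 0\le g\le1}E\Big(\int g\,dH-\underline g\Big)_+.\tag{5}$$

Upper bounds are obtained by passing to $-g$. Let $R^*(s,N,\alpha)$ be the infimum of $R$ over valid rules of order $N$.

The bound of [5, Theorem 1] has the form (3). Let $a(s,k)$ be the lower binomial confidence limit for $k$ successes. That bound gives the weights $a(s,k)-a(s,k-1)$ to the observations, with larger weights on smaller values of $g$. By the rearrangement inequality, it is the minimum over all $s!$ assignments of these weights.

The first lemma shows that a rule gains nothing from the positions of the observations.

**LEMMA 1.** *For a valid rule of order $N$ with error $R$ there are random vectors $w^1,\dots,w^N\in[0,\infty)^s$, with coordinate sums at most one, that have the following properties. Let $Y$ be independent of them, with independent identically distributed nonnegative coordinates of finite mean $\mu$. Then*

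$$P\{\min_j\langle w^j,Y\rangle>\mu\}\le\alpha.\tag{6}$$

*If also $Y_i\le1$, then*

$$E(\mu-\min_j\langle w^j,Y\rangle)_+\le R.\tag{7}$$

PROOF. Apply the rule to a uniformly distributed sample and put $w_i^j=Q_j(\{\omega_i\})$.

We test the rule on a random pair $(H,g)$. Take uniform points $z_1,\dots,z_K$ and copies $y_1,\dots,y_K$ of $Y_1$, all independent. Let $H$ give mass $1/K$ to each $z_k$. Put $g(z_k)=y_k$ and $g=0$ elsewhere. Then $\inf g=0$ and $\int g\,dH=\bar y$, the average of the $y_k$.

A sample from $H$ is obtained by drawing $s$ indices. Let $\pi_K$ be the probability that they are distinct. Given distinct indices, the $\omega_i$ form a uniform sample, and the $g(\omega_i)$ form an independent copy of $Y$. The unobserved $z_k$ are independent of the $Q_j$, so almost surely they are not atoms of any $Q_j$. Hence $\underline g$ has the conditional law of $\min_j\langle w^j,Y\rangle$.

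Averaging (4) and (5) over $(H,g)$ gives, for $\delta>0$,

$$\pi_KP\{\min_j\langle w^j,Y\rangle>\mu+\delta\}\le\alpha+P\{\bar y>\mu+\delta\},$$

and, when $Y_i\le 1$,

$$\pi_KE(\mu-\min_j\langle w^j,Y\rangle)_+\le R+E|\bar y-\mu|.$$

Let $K\to\infty$ and then $\delta\to0$. ∎

## 3. THE CONSTRUCTION OF THE BOUNDS

Fix $0<\beta\le1/2$ and put $p=1/(1-\beta)\in(1,2]$. If $p<2$, let $V$ have the density

$$\frac{|\sin\pi p|}{\pi}\,\frac{(1+u)u^{p-1}}{1-2u^p\cos\pi p+u^{2p}},\qquad u>0.$$

If $p=2$, let $V=1$. A *weight of level $\beta$* is a variable $W$ distributed as an independent standard exponential variable divided by $V$. By [17, formulas (3), (4), (6)],

$$Ee^{-zW}=E\frac{V}{V+z}=\frac{1-z}{1-z^p},\qquad z>0.\tag{8}$$

In particular $EW=1$. The second equality extends analytically to $\mathbb C\setminus(-\infty,0]$. For $p<2$ the density of $V$ is at most a constant times $u^{p-1}$, so $P\{W>x\}=Ee^{-xV}=O(x^{-p})$.

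We need some facts about *complete Bernstein functions*. These are the functions holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and with nonnegative imaginary part in the upper half-plane. The class is closed under sums, compositions and finite pointwise limits on $(0,\infty)$ [16, Chapter 7]. A member with $\phi(0+)=0$ can be written as

$$\phi(z)=dz+\int_{(0,\infty)}\frac{z}{z+u}\,\sigma(du),\qquad d\ge0,\ \sigma\ge0,\tag{9}$$

and is the Laplace exponent of a subordinator [16, Theorem 6.2]. For a nonzero member $\Phi$, the exponential representation [16, Theorem 6.10] gives

$$\frac{\Phi'(q)}{\Phi(q)}=\int_0^\infty\frac{\eta(r)\,dr}{(q+r)^2},\qquad \eta(r)=\frac1\pi\lim_{y\downarrow0}\arg\Phi(-r+\mathrm iy)\ \text{ a.e.}\tag{10}$$

**LEMMA 2.** *Let $Z\ge0$ be a finite random variable with $Ee^{-zZ}=e^{-\phi(z)}$, where $\phi$ is a complete Bernstein function. Suppose that $\mu>0$ and*

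$$\operatorname{Im}\phi(z)\le\mu\operatorname{Im}z\quad\text{whenever }\arg z=\pi(1-\beta).\tag{11}$$

*Then $P\{Z>\mu\}\le\beta$.*

PROOF. By scaling, it suffices to prove $P\{Z>1\}\le\beta$ when $\mu<1$.

1\. In the notation of (9), put

$$\chi(z)=d+\int\frac{u}{|z+u|^2}\,\sigma(du).$$

Then $\operatorname{Im}\phi(z)=\chi(z)\operatorname{Im}z$ and $|\phi'(z)|\le\chi(z)$. At fixed $|z|$, the function $\chi$ is nondecreasing in $\arg z\in[0,\pi)$. Thus (11) gives $\chi\le\mu$ throughout the convex sector $\Sigma=\{0\le\arg z\le\pi(1-\beta)\}$. So $\phi$ is $\mu$-Lipschitz on $\Sigma$, including its vertex. If $\sigma=0$, then $Z=d<1$ and we are done. Assume $\sigma\neq0$.

2\. Let $Z_t$ be the subordinator with exponent $\phi$. The process $t-Z_t$ has no positive jumps, is not monotone, and has Laplace exponent $\psi(z)=z-\phi(z)$. This is an increasing bijection of $[0,\infty)$. Let $\Phi$ be its inverse. The $q$-potential density of such a process at $x>0$ is $\Phi'(q)e^{-\Phi(q)x}$ [10, Corollary 8.9]. Therefore

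$$\int_0^\infty e^{-qt}P\{Z_t<t\}\,dt=\frac{\Phi'(q)}{\Phi(q)}.\tag{12}$$

The iterates $\Phi_0(q)=q$, $\Phi_{k+1}(q)=q+\phi(\Phi_k(q))$ are complete Bernstein functions. They converge to $\Phi$ on $(0,\infty)$ because $\phi$ is a contraction there. So $\Phi$ is a complete Bernstein function, and $\psi(\Phi(q))=q$ in the upper half-plane by analytic continuation.

3\. Fix $r>0$. Suppose that $y>0$ and $z=\Phi(-r+\mathrm iy)$ lies in $\Sigma$. Then

$$y=\operatorname{Im}\psi(z)\ge(1-\mu)\operatorname{Im}z.$$

The distance from $z$ to $[0,\infty)$ is at most $\operatorname{Im}z/\sin\pi\beta$. Since $\psi$ is 2-Lipschitz on $\Sigma$ and preserves $[0,\infty)$,

$$r\le\operatorname{dist}(\psi(z),[0,\infty))\le\frac{2y}{(1-\mu)\sin\pi\beta}.$$

This fails for small $y$. Hence $\eta\ge1-\beta$ almost everywhere in (10).

4\. By (10), (12) and uniqueness of Laplace transforms,

$$P\{Z_t<t\}=\int_0^\infty te^{-rt}\eta(r)\,dr\ge1-\beta$$

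for almost all $t$. Let $t\to1$ along such values. Stochastic continuity gives $P\{Z_1\le1\}\ge1-\beta$. ∎

The weights (8) are chosen because their transform is very simple on the ray (11).

**THEOREM 1.** *Suppose that $Y_1,\dots,Y_m$ are nonnegative with finite means $\mu_i$, that $W_1,\dots,W_m$ are weights of level $\beta\in(0,1/2]$, and that all these variables are independent. Then*

$$P\Big\{\sum_{i=1}^mW_iY_i>\sum_{i=1}^m\mu_i\Big\}\le\beta.\tag{13}$$

*If also $Y_i\le1$ for all $i$, then*

$$E\Big(\sum_{i=1}^m\mu_i-\sum_{i=1}^mW_iY_i\Big)_+\le(m+1)^{1-\beta}.\tag{14}$$

Thus an unbiased linear estimate is itself a lower confidence bound, with no margin subtracted.

PROOF.

1\. We may assume that all $\mu_i>0$. The Laplace transform of $W_iY_i$ is

$$L_i(z)=E\frac{V}{V+zY_i},$$

with $V$ independent of $Y_i$. It is holomorphic off $(-\infty,0]$, lies in $(0,1)$ for $z>0$, and has negative imaginary part in the upper half-plane. Hence $\phi_i=-\log L_i$ is a complete Bernstein function.

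Let $z=re^{\mathrm i\pi/p}$, a point of the ray (11). Then $(zY_i)^p=-(rY_i)^p$, and (8) gives

$$L_i(z)=E\frac{1-zY_i}{1+(rY_i)^p}=A(1-\kappa z),$$

where

$$A=E\frac1{1+(rY_i)^p},\qquad\kappa=\frac1A\,E\frac{Y_i}{1+(rY_i)^p}.$$

The covariance of $Y_i$ with a decreasing function of $Y_i$ is nonpositive, so $\kappa\le\mu_i$. Since $\operatorname{Re}z\le0$,

$$\operatorname{Im}\phi_i(z)=\arctan\frac{\kappa\operatorname{Im}z}{1-\kappa\operatorname{Re}z}\le\mu_i\operatorname{Im}z.$$

Lemma 2, applied to $\sum\phi_i$, proves (13).

2\. For $0<\theta<1$ and $Y_i\le1$, formula (8) gives

$$L_i(\theta)\le\frac{1-\theta\mu_i}{1-\theta^p}\le\frac{e^{-\theta\mu_i}}{1-\theta^p}.$$

Since $u_+\le e^{\theta u}/(e\theta)$, the left side of (14) is at most $(1-\theta^p)^{-m}/(e\theta)$. Take $\theta^p=1/(m+1)$ and use $(1+1/m)^m\le e$. ∎

**THEOREM 2.** *Let $\gamma$ be given by (2) and let $m=\lfloor s/N\rfloor\ge1$. Then*

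1. *$R^*(s,N,\alpha)\le4Nm^{-\gamma}$.*
2. *For every $0<\gamma'<\gamma$ there are valid rules of order $N$, with nonrandom weights on the observations, whose error is $O(s^{-\gamma'})$ as $s\to\infty$.*

PROOF.

1\. Take disjoint blocks $J_1,\dots,J_N$ of $m$ indices and independent weights $W_i$ of level $\gamma$. Let $\overline W_j$ be the average weight in $J_j$, and put

$$Q_j=\frac{1}{m\max\{1,\overline W_j\}}\sum_{i\in J_j}W_i\delta_{\omega_i}.$$

To check (4) we may shift $g$ so that $\inf g=0$. The events $\int g\,dQ_j>\int g\,dH$ are independent, and by (13) each has probability at most $\gamma$. All of them occur with probability at most $\gamma^N\le\alpha$.

For $0\le g\le1$,

$$\int g\,dQ_j\ge\frac1m\sum_{i\in J_j}W_ig(\omega_i)-(\overline W_j-1)_+.$$

Also $E(\overline W_j-1)_+=E(1-\overline W_j)_+$. Two applications of (14) show that each block contributes at most $2(m+1)^{1-\gamma}/m\le4m^{-\gamma}$ to the error.

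2\. Choose $\gamma'<\kappa<\beta<\gamma$. Let $T(x)=P\{W>x\}$ for a weight of level $\beta$. Then $\int_0^\infty T=1$ and $C=\int_0^\infty T^{1-\kappa}<\infty$. For $m\ge3$ and $k=1,\dots,m$ define

$$z(x)=mT(x),\qquad r(x)=\Big\lfloor\big(z(x)-2\sqrt{z(x)\ln m}\big)_+\Big\rfloor,\qquad w_k=\frac1m\int_0^\infty 1\{r(x)\ge k\}\,dx.$$

The function $r$ is nonincreasing, and $\sum w_k\le1$.

Let $W^{(k)}$ be the $k$-th largest of $m$ independent weights. If $0<x<mw_k$, then $r(x)\ge k$. The number of weights exceeding $x$ is binomial with mean $z(x)$, so Chernoff's inequality gives $P\{W^{(k)}\le x\}\le m^{-2}$. Hence $mw_k\le W^{(k)}$ for all $k$, with probability at least $1-1/m$.

For $Y_1,\dots,Y_m$ independent and identically distributed with mean $\mu$, the sum $\sum W^{(k)}Y_k$ has the law of $\sum W_kY_k$. So for nonnegative $Y_k$ and large $m$, (13) yields

$$P\{\langle w,Y\rangle>\mu\}\le\beta+1/m\le\gamma.$$

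Using the weights $w_k$ in each block therefore gives a valid rule. For the remaining small $m$ take $Q_j=0$.

Each block contributes at most $1-\sum w_k+\|w\|_2$ to the error. We have

$$z-r\le\min\{z,\,2\sqrt{z\ln m}+1\}\le3\sqrt{\ln m}\;z^{1-\kappa},$$

so $1-\sum w_k\le3C\sqrt{\ln m}\,m^{-\kappa}$. Since $r$ is an integer, $\sqrt r\le r^{1-\kappa}\le z^{1-\kappa}$. Minkowski's inequality then gives $\|w\|_2\le m^{-1}\int\sqrt r\le Cm^{-\kappa}$. ∎

## 4. THE LIMITS OF ACCURACY

A rule avoids overestimation by leaving some mass unassigned. The next lemma shows how much it must leave. The test distribution is nearly stable, so that every choice of weights has about the same chance of overshooting.

**LEMMA 3.** *Suppose that $\gamma=\alpha^{1/N}<1/2$. Let random vectors $w^1,\dots,w^N\in[0,\infty)^s$, with arbitrary coordinate sums, satisfy (6) for every $Y$ as in Lemma 1. Put $\varepsilon=\max_j(1-\sum_iw_i^j)_+$. There are $c>0$ and $s_0$, depending only on $\gamma$, such that*

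$$E\varepsilon\ge c\,s^{-\gamma}(\ln s)^{-1-\gamma}\qquad\text{for }s\ge s_0.$$

PROOF. Put $\lambda=\ln s$, $\beta=\gamma+1/\lambda$ and $p=1/(1-\beta)$. Take $s$ so large that $\beta\le1/2$. Let $S_1,\dots,S_s$ be independent strictly $p$-stable variables with $Ee^{-\theta S_i}=e^{\theta^p}$ for $\theta\ge0$. They satisfy [2, Chapter VIII]

$$ES_i=0,\qquad P\{S_i>0\}=1-1/p=\beta,\qquad|Ee^{\mathrm iuS_i}|=e^{-|u|^p|\cos(\pi p/2)|}.$$

By Fourier inversion their density is bounded by some $C\ge1$ depending only on $\gamma$.

Put $b=2\lambda^\beta$ and $Y_i=(b+S_i)_+$. With $\theta=\lambda^{1/p}\ge1$ we have $u_+\le e^{\theta u}$, so

$$\mu=b+E(-b-S_1)_+\le b+e^{-\theta b+\theta^p}=b+1/s.$$

Condition on the vectors $w^j$, and suppose first that $\varepsilon\le1/2$. We have

$$\langle w^j,Y\rangle\ge(1-\varepsilon)b+\langle w^j,S\rangle.$$

The last term has the law of $\|w^j\|_pS_1$. By Hölder's inequality, $\|w^j\|_p\ge s^{-\beta}/2=s^{-\gamma}/(2e)$. Hence the conditional probability that $\langle w^j,Y\rangle>\mu$ is at least $(\beta-\delta)_+$, where

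$$\delta=2eCs^\gamma(b\varepsilon+1/s).$$

This remains true when $\varepsilon>1/2$, since then $\delta>1$.

These $N$ events are increasing in the independent variables $Y_i$. By Harris's inequality, the probability of their intersection is at least the product of their probabilities. Now (6) and Jensen's inequality give

$$\gamma^N=\alpha\ge E(\beta-\delta)_+^N\ge(\beta-E\delta)_+^N.$$

Thus $E\delta\ge1/\lambda$. Since $b=2\lambda^{1/\lambda}\lambda^\gamma\le3\lambda^\gamma$,

$$3\lambda^\gamma E\varepsilon\ge\frac{s^{-\gamma}}{2eC\lambda}-\frac1s,$$

which proves the lemma. ∎

For one measure, an exact identity removes the logarithm. It is a finite-sample counterpart of a formula for subordinators that follows from Spitzer's identity and Takács's ballot theorem. Let $I_t$ be a random subset of $\{1,\dots,s\}$ containing each index independently with probability $t$.

**LEMMA 4.** *Let $w\in[0,\infty)^s$ and $\varepsilon=1-\sum w_i\ge0$.*

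1. *If $w$ is nonrandom and $\varepsilon>0$, then*
$$\int_0^1P\{w(I_t)>t\}\,\frac{dt}{t(1-t)}=\ln\frac1\varepsilon.\tag{15}$$
2. *If $w$ is random, independent of $I_t$, and $P\{w(I_t)>t\}\le\alpha$ for every $t$, then $E(\varepsilon+\|w\|_2)\ge e^{-2}s^{-\alpha}$.*

PROOF.

1\. The left side of (15) equals

$$J(w)=\sum_{I\ne\emptyset}\int_0^{w(I)}t^{|I|-1}(1-t)^{s-|I|-1}\,dt.$$

Hurwitz's identity [7] states that, for a finite index set $K$,

$$\sum_{I\subset K}(x+w(I))^{|I|}\;y\,(y+w(K\setminus I))^{|K\setminus I|-1}=(x+y+w(K))^{|K|}.$$

Take $K=\{1,\dots,s\}\setminus\{k\}$, $x=w_k$ and $y=\varepsilon$. The identity becomes $\varepsilon\,\partial J/\partial w_k=1$. Since $J(0)=0$, we obtain (15).

2\. Put $v=\|w\|_2$, $w'=(1-v)w$ and $\varepsilon'=1-\sum w_i'$. Then $\varepsilon'>0$ and $v\le\varepsilon'\le\varepsilon+v$. Chebyshev's inequality gives

$$P\{w'(I_t)>t\mid w\}\le\frac{t(1-t)v^2}{(\varepsilon't)^2}\le\frac{1-t}{t}.$$

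The unconditional probability is also at most $\alpha$, and at most $P\{I_t\ne\emptyset\}\le st$. Apply (15) to $w'$ and take expectations:

$$E\ln\frac1{\varepsilon'}\le\int_0^{1/(s+1)}\frac{s\,dt}{1-t}+\int_{1/(s+1)}^{1/2}\frac{\alpha\,dt}{t(1-t)}+\int_{1/2}^1\frac{dt}{t^2}\le2+\alpha\ln s.$$

Jensen's inequality finishes the proof. ∎

We shall also use Khintchine's inequality $E|\sum\pm w_i|\ge\|w\|_2/\sqrt3$ for independent fair signs. For fixed $w$ it gives

$$E\Big(\frac{1-\varepsilon}2-w(I_{1/2})\Big)_+=\frac14E\Big|\sum\pm w_i\Big|\ge\frac{\|w\|_2}7.\tag{16}$$

**THEOREM 3.**

1. *If $\gamma<1/2$, then $R^*(s,N,\alpha)\ge c\,s^{-\gamma}(\ln s)^{-1-\gamma}$ for $s\ge s_0$, with $c$ and $s_0$ from Lemma 3.*
2. *For all $s$, $N$ and $\alpha$, $R^*(s,N,\alpha)\ge s^{-1/2}/8$.*
3. *For all $s$ and all $\alpha\le1/2$, $\;s^{-\alpha}/60\le R^*(s,1,\alpha)\le4s^{-\alpha}$.*

*Consequently, for fixed $N$ and $\alpha$,*

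$$\lim_{s\to\infty}\frac{-\ln R^*(s,N,\alpha)}{\ln s}=\min\{1/2,\ \alpha^{1/N}\}.$$

PROOF. Take a valid rule with error $R$, and the vectors of Lemma 1.

1\. With $Y_i=1$, inequality (7) reads $E\max_j(1-\sum_iw_i^j)\le R$. Apply Lemma 3.

2\. Put $w=w^1$ and $\varepsilon=1-\sum w_i$. As before, $E\varepsilon\le R$. For Bernoulli variables with mean $1/2$, (7) and (16) give $E\|w\|_2\le7R$. Hence $E(\varepsilon+\|w\|_2)\le8R$. On the other hand,

$$\varepsilon+\|w\|_2\ge\varepsilon+(1-\varepsilon)s^{-1/2}\ge s^{-1/2}.$$

3\. For $N=1$, inequality (6) with Bernoulli variables is the hypothesis of Lemma 4. So $8R\ge e^{-2}s^{-\alpha}$, and $8e^2<60$.

The upper estimates needed for part 3 and for the limit are in Theorem 2. ∎

Part 3 extends to a much larger class. Let $\rho$ be a set function with values in $[0,1]$ and $\rho(\emptyset)=0$. Put $\Delta_B\rho(A)=\rho(A\cup B)-\rho(A)$. Call $\rho$ *monotone of order $k$* if

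$$\Delta_{B_1}\cdots\Delta_{B_l}\rho(A)\ge0$$

for $1\le l\le k$ and all disjoint $A,B_1,\dots,B_l$. Measures and belief functions are monotone of every order.

Lemma 2 of [5], stated there without proof for $\alpha$ below about $0.468$, implies that $A\mapsto a(s,i_A)$ is monotone of order two. Here $i_A$ is the number of observations in $A$. This lower probability is valid for each event and has error $O(s^{-1/2})$. Order three already forces the error $s^{-\alpha}$.

**THEOREM 4.** *Suppose that a set function $\rho$ is computed from the sample, possibly with randomization, and that*

1. *$\rho$ is monotone of order three;*
2. *$\rho(\{z_1,\dots,z_k\})$ is jointly measurable in the sample, the randomization and the $z_i$;*
3. *$P\{\rho(A)>H(A)\}\le\alpha$ for every $H$ and every finite set $A$.*

*Then $R=\sup_{H,A}E(H(A)-\rho(A))_+\ge s^{-\alpha}/200$, where $A$ ranges over finite sets.*

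PROOF. Repeat the experiment of Lemma 1 with Bernoulli $y_k$ of mean $t$ and $A=\{z_k:y_k=1\}$. Condition on distinct indices. Write $A=A_0\cup B$, where $A_0$ is the observed part. The set $B$ is independent of $A_0$ and $\rho$. Independent copies $B_1,B_2,\dots$ of $B$ are almost surely disjoint from each other and from $A_0$. Monotonicity of order two gives, for every $l$,

$$\sum_{k\le l}\Delta_{B_k}\rho(A_0)\le\Delta_{B_1\cup\dots\cup B_l}\rho(A_0)\le1.$$

The terms are nonnegative and have equal expectations. So $\rho(A)=\rho(A_0)$ almost surely.

Put $\nu(I)=\rho(\{\omega_i:i\in I\})$ for a uniform sample. The passage to the limit in Lemma 1 now gives

$$P\{\nu(I_t)>t\}\le\alpha,\qquad E(t-\nu(I_t))_+\le R.$$

Let $w_i=\nu(\{i\})$ and $\varepsilon=1-\sum w_i$. Since $\nu$ is superadditive, $\varepsilon\ge0$ and

$$w(I)\le\nu(I)\le1-\nu(I^c)\le w(I)+\varepsilon.\tag{17}$$

In particular, Lemma 4 applies to $w$.

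The polynomial $h(t)=E\nu(I_t)$ has $h(0)=0$ and $h'(0)=1-E\varepsilon$. Its third derivative is a sum of expected third differences, so it is nonnegative on $[0,1]$. The divided difference of $h$ at the nodes $0,0,1/2,1$ is therefore nonnegative, that is,

$$h'(0)\ge4h(1/2)-h(1)\ge1-4R.$$

Thus $E\varepsilon\le4R$. By (16) and (17), $E\|w\|_2/7\le R+E\varepsilon/2\le3R$. Lemma 4 yields $25R\ge e^{-2}s^{-\alpha}$, and $25e^2<200$. ∎

For $\alpha\le1/2$ this order is attained, for all Borel sets, by the measure $Q_1$ of Theorem 2 with $N=1$.

## 5. BOUNDS FOR THE OPTIMAL VALUE OF CONVEX PROGRAMS

We now assume in (1) that $f$ is nonnegative, convex and continuous in $x$, and measurable in $\omega$, and that $F^*<\infty$. For $s\ge N$ the procedure is as follows.

1. Attach to each observation an independent weight $W_i$ of level $\gamma$.
2. Deal the observations in turn into blocks $J_1,\dots,J_N$ of size $m=\lfloor s/N\rfloor$.
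3. Solve $N$ convex programs and report

$$\ell_s=\min_{j\le N}\ \inf_{x\in X}\ \frac1m\sum_{i\in J_j}W_if(x,\omega_i).\tag{18}$$

New observations only add terms to these sums. No sorting and no optimization over $\omega$ is needed.

We compare (18) with all bounds of the form

$$\ell=\min_{j\le N}\ \inf_{x\in X}\ h_j\big(f(x,\omega_1),\dots,f(x,\omega_s)\big).\tag{19}$$

Here the $h_j$ are finite, convex and nondecreasing on $[0,\infty)^s$, which makes each program convex for every $f$ as above. They may be random, but they are independent of the observations and do not depend on $f$ or $H$.

**THEOREM 5.**

1. *For each $s\ge N$, $\;P\{\ell_s>F^*\}\le\alpha$.*
2. *Suppose that $X$ is compact with diameter $D$, that $f\le M$, and that $f$ is $L$-Lipschitz in $x$. Then, with an absolute constant $C$,*
$$E|\ell_s-F^*|\le CN(M+LD\sqrt n)\,m^{-\gamma}.$$
3. *Suppose that $\gamma<1/2$, that $s\ge s_0$, and that a bound (19) satisfies $P\{\ell>F^*\}\le\alpha$ for all $H$ and all $f$ as above. Let $\ell(M)$ be its value for the constant cost $f\equiv M$. Then, with $c$ and $s_0$ from Lemma 3,*
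$$\liminf_{M\to\infty}\frac{E(M-\ell(M))_+}{M}\ge c\,s^{-\gamma}(\ln s)^{-1-\gamma}.$$

PROOF.

1\. Choose $x$ with $F(x)\le F^*+\delta$. If $\ell_s>F^*+\delta$, all $N$ weighted averages at $x$ exceed $F(x)$. By (13) and independence, this has probability at most $\gamma^N\le\alpha$. Let $\delta\to0$.

2\. Let $W$ be the vector of weights in one block and $\overline W$ its average. The objective of that block differs from $F$, uniformly on $X$, by at most

$$M|\overline W-1|+\frac1m\sup_x\Big|\sum_iW_i\big(f(x,\omega_i)-F(x)\big)\Big|.$$

By (14), $E|\overline W-1|\le2(m+1)^{1-\gamma}/m$.

Given $W$, the sum is a centered process with standard deviation at most $M\|W\|_2$ at each point. By Hoeffding's lemma its increments are sub-Gaussian with scale $L\|W\|_2|x-x'|$. For $0<r\le D$, the set $X$ is covered by $(3D/r)^n$ balls of radius $r$. Dudley's entropy bound therefore makes the conditional expectation of the supremum at most $C'(M+LD\sqrt n)\|W\|_2$, with $C'$ absolute.

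Finally, Khintchine's inequality, symmetrization and (14) give

$$E\|W\|_2\le\sqrt m+2\sqrt3\,E\Big|\sum_i(W_i-1)\Big|\le\sqrt m+4\sqrt3\,(m+1)^{1-\gamma}.$$

Sum these estimates over the blocks.

3\. Let $\mathbf 1=(1,\dots,1)$, and let $w^j$ be the subgradient of least norm of $h_j$ at $M\mathbf 1$. It is nonnegative because $h_j$ is nondecreasing, and

$$h_j(y)\ge h_j(M\mathbf 1)+\langle w^j,y-M\mathbf 1\rangle.\tag{20}$$

Take $Y$ as in Lemma 1. If $\min_j\langle w^j,Y\rangle>\mu$, then (20) shows that $\min_jh_j(\tau Y)>\tau\mu$ for all large $\tau$. For each $\tau$ the latter event has probability at most $\alpha$, by the hypothesis applied to a cost that does not depend on $x$. Fatou's lemma gives (6), so Lemma 3 applies.

Putting $y=0$ in (20) gives

$$\max_j\Big(1-\sum_iw_i^j\Big)_+\le\frac{(M-\ell(M))_+}M+\min\Big\{1,\ \frac{\max_j|h_j(0)|}M\Big\}.$$

The expectation of the last term tends to zero as $M\to\infty$. ∎

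The exponent of $R^*(s,N,\alpha)$ is thus known for all $N$ and $\alpha$, and its exact order is known when $N=1$ or $\alpha\ge2^{-N}$. For $N\ge2$ and $\alpha<2^{-N}$, Theorems 2 and 3 differ by the factor $(\ln s)^{1+\gamma}$. Whether this factor can be removed is left open.

## REFERENCES

1. Anderson, T.W.: Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Statist. Inst.* 43 (1969) 249–251.
2. Bertoin, J.: *Lévy Processes*. Cambridge University Press, 1996.
3. Denœux, T.: Constructing belief functions from sample data using multinomial confidence regions. *Int. J. Approx. Reasoning* 42 (2006) 228–252.
4. Gaffke, N.: Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14 (2005) 451–467.
5. Gaivoronski, A.A.: Computing bounds for the solution of the stochastic optimization problem with incomplete information on distribution of random parameters. IIASA Working Paper WP-86-72, 1986.
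6. Guigues, V., A. Juditsky and A. Nemirovski: Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optim. Methods Softw.* 32 (2017) 1033–1058.
7. Hurwitz, A.: Über Abel's Verallgemeinerung der binomischen Formel. *Acta Math.* 26 (1902) 199–203.
8. Kuchibhotla, A.K., S. Balakrishnan and L. Wasserman: The HulC: confidence regions from convex hulls. *J. Roy. Statist. Soc. B* 86 (2024) 586–622.
9. Kwaśnicki, M.: Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.* 24 (2019); arXiv:1811.06617.
10. Kyprianou, A.E.: *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer, 2014.
11. Mak, W.-K., D.P. Morton and R.K. Wood: Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24 (1999) 47–56.
12. Ming, J., A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith: A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
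13. Nemirovski, A. and A. Shapiro: Convex approximations of chance constrained programs. *SIAM J. Optim.* 17 (2006) 969–996.
14. Ramdas, A. and T. Manole: Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
15. Rogers, L.C.G.: Wiener–Hopf factorization of diffusions and Lévy processes. *Proc. London Math. Soc.* 47 (1983) 177–191.
16. Schilling, R.L., R. Song and Z. Vondraček: *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
17. Simon, T.: Fonctions de Mittag-Leffler et processus de Lévy stables sans saut négatif. arXiv:0904.2191 (formula numbers refer to this version); *Expo. Math.* 28 (2010) 290–298.
18. Vlassis, N. and P.S. Thomas: An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
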